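# The Hellinger Dependence Estimator as a Criterion for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Jones (2026) introduced a Hellinger measure of dependence between a multinomial and a continuous variable, and suggested using it to validate clusterings. Every hard clustering attains the maximal value one, so any ranking of clusterings must come from the estimator. That ranking is determined here for the Gaussian kernel. The shortfall of the estimate from one, divided by the bandwidth, converges to a weighted area of the cluster boundaries. When the labels are optimized, a different limit appears, which is also found explicitly. The best labelings have nondegenerate limits in dimension one, collapse to a single cluster in dimensions three and higher, and can do either in dimension two. In dimension one, as the number of clusters grows, one cluster approaches an upper level set of the density and takes at least half of the probability.

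## 1 Introduction

A clustering is often judged by how strongly its labels depend on the features. Suppose the label $X$ takes values $1,\ldots,J$ and the feature $Y$ is continuous. Yang and Jones (2026) measure their dependence by
$$
\mathcal V_H(X,Y)=\Big[1-\frac{2}{J(J-1)}\mathcal B\Big]^{1/2},\qquad
\mathcal B=\sum_{j<l}\int\sqrt{f_{Y\mid X=j}\,f_{Y\mid X=l}},
$$
and estimate $\mathcal B$ by data splitting and kernel smoothing. In their final remarks they propose cluster validation as an application, with stronger dependence indicating a better clustering.

There is an immediate difficulty. A hard clustering makes $X$ a function of $Y$, and $\mathcal V_H$ was designed to equal one in exactly that case. The estimator behaves differently. In two strictly dependent examples, Yang and Jones report the estimates $1$ and $0.986$, according to whether the supports are separated or touch. This raises the question studied here: *which clusterings does the estimator prefer?* The question has three parts.

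- (A) What score does a fixed clustering receive?
- (B) Can that score be improved by changing a negligible fraction of the labels?
- (C) What does the labeling with the best score look like?

The closest observation is due to Ver Steeg et al. (2014). They noted that the mutual information of a hard clustering depends only on the cluster sizes, and attributed its apparent successes to estimation error near cluster boundaries. They did not derive a variational limit for that error. Hellinger criteria for soft assignments appear in Ohl et al. (2022).

For graph cuts, limits involving boundary area are well understood. Narayanan et al. (2006) treated a fixed partition, and García Trillos et al. (2016) proved convergence of optimal two-way and multiway cuts. Müller and Penrose (2020) obtained the two-way result for every $d\ge2$ under the bandwidth condition used below. Those criteria are normalized sums over pairs of observations. The present one involves square roots of ratios of kernel sums, with denominators that can be arbitrarily small, so their theorems do not apply.

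Weighted boundary areas are unstable when the weights violate the triangle inequality (Ambrosio and Braides, 1990). Esedoḡlu and Otto (2015) assume that inequality in their limit theorem for Gaussian pair interactions. Dipierro et al. (2025) and Gabard and Millot (2025) dispense with it for fractional perimeters, where the limit has reduced weights. The same reduction occurs here, for a random functional that is not a pair interaction and whose weights are set by the labels themselves.

We answer (A) and (B) exactly in every dimension, and show that the answer to (C) changes at dimension two. The main tool is a gradient bound for the estimated class probabilities. It holds for all labelings at once and is asymptotically an equality at a flat boundary.

Section 2 describes the estimator and treats two clusters, and Section 3 treats any fixed number. Section 4 applies the results to cluster validation, and Section 5 has some closing comments. Proofs are in the Appendix.

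## 2 Binary Labels and Continuous Features

### 2.1 Estimation

The notation is given for general $J\ge2$. Let $Y_1,Y_2,\ldots$ be independent with density $f$ on $\Omega=(0,1)^d$. Yang and Jones take $d=1$, and their formula extends to vectors unchanged.

Independently of the data, split $\{1,\ldots,n\}$ into a training set $T$ and an evaluation set $E$, each holding at least a fixed positive fraction of the indices. A *labeling* is a vector $x\in\{1,\ldots,J\}^n$ in which every label occurs in both $T$ and $E$. It may depend on the data and on the split in any way.

Let $a_j$ and $b_j$ be the proportions of label $j$ in $T$ and $E$. With $K_h(y)=h^{-d}K(y/h)$, put
$$
\hat f_j(y)=\frac1{|T|a_j}\sum_{i\in T:\,x_i=j}K_h(y-Y_i).
$$
The estimator of Yang and Jones is
$$
\hat{\mathcal B}(x)=\sum_{j=1}^J\frac1{2|E|b_j}\sum_{i\in E:\,x_i=j}\ \sum_{l\ne j}\sqrt{\frac{\hat f_l(Y_i)}{\hat f_j(Y_i)}} .
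\tag{1}
$$
A smaller $\hat{\mathcal B}$ gives a larger $\hat{\mathcal V}_H$, and so a better score.

### 2.2 Large Sample Properties

The following assumption is in force throughout.

**Assumption 2.1.** The density $f$ is continuous and positive on $[0,1]^d$, with minimum $f_{\min}$. The kernel $K$ is the standard normal density. The bandwidth is deterministic, with $h\to0$ and $nh^d/\log n\to\infty$.

A *clustering* is a Borel partition $A=(A_1,\ldots,A_J)$ of $\Omega$ with $p_j=\int_{A_j}f>0$ for all $j$. It induces the labeling $x^A$ in which $x_i=j$ when $Y_i\in A_j$. If all the $A_j$ have finite perimeter, define
$$
\Sigma_{jl}=\Omega\cap\partial^*A_j\cap\partial^*A_l,\qquad
\Pi_{jl}(A)=\int_{\Sigma_{jl}}f\,d\mathcal H^{d-1},
$$
where $\partial^*$ is the reduced boundary and $\mathcal H^{d-1}$ is surface measure. For $d=1$, $\Pi_{jl}$ is the sum of $f$ over the points separating clusters $j$ and $l$.

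A clustering of finite perimeter is *regular* if there is $c>0$ such that, for all $j$, $y\in A_j$ and $0<r\le1$, the part of $A_j$ within distance $r$ of $y$ contains a ball of radius $cr$. Partitions into Voronoi cells or Lipschitz domains are regular.

Labelings $x^n$ *converge* to $A$, written $x^n\to A$, if for every $j$ the measure $n^{-1}\sum_i1(x^n_i=j)\delta_{Y_i}$ converges weakly to $1_{A_j}f\,dy$. For regular $A$, this means that $x^n$ and $x^A$ differ in $o(n)$ places.

Finally, with $\Phi$ the standard normal distribution function, let
$$
\gamma=\int_0^\infty\sqrt{\frac{\Phi(-t)}{\Phi(t)}}\,dt\approx1.06 .
$$

**Theorem 2.1.** *Let $J=2$. Almost surely, for every regular clustering $A$,*
$$
\frac{\hat{\mathcal B}(x^A)}h\to\gamma\,\frac{\Pi_{12}(A)}{\sqrt{p_1p_2}},
$$
*and no sequence $x^n\to A$ gives a smaller lower limit.*

Thus the estimator favors short boundaries through regions of low density. The boundary is weighted by $f$, whereas graph cuts weight it by $f^2$.

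### 2.3 Illustrative Example

If $d=1$ and $Y$ is cut at a single point $t$, the limit is
$$
\frac{\gamma f(t)}{\sqrt{F(t)\{1-F(t)\}}},
$$
where $F$ is the distribution function of $Y$. The second scenario of Yang and Jones cuts a uniform variable on $(-1,1)$ at zero. There $1-\hat{\mathcal V}_H\sim\gamma h/2$, so the shortfall from one is of the order of the bandwidth.

## 3 Multinomial Labels and Continuous Features

### 3.1 Asymptotic Properties

Write $p_*=\max_jp_j$, and for $j\ne l$ let
$$
\sigma_{jl}=\frac1{\sqrt{p_jp_l}},\qquad
\bar\sigma_{jl}=\sigma_{jl}\min\Big\{1,\frac{\sqrt{p_j}+\sqrt{p_l}}{\sqrt{p_*}}\Big\}.
$$
Define
$$
\mathcal F(A)=\sum_{j<l}\sigma_{jl}\Pi_{jl}(A),\qquad
\bar{\mathcal F}(A)=\sum_{j<l}\bar\sigma_{jl}\Pi_{jl}(A),
$$
both being infinite if some cluster has infinite perimeter. They coincide when $J=2$, so the next two theorems contain Theorem 2.1.

**Theorem 3.1.** *Almost surely, $\hat{\mathcal B}(x^A)/h\to\gamma\mathcal F(A)$ for every regular clustering $A$.*

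When the labels are free to vary, $\mathcal F$ is replaced by $\bar{\mathcal F}$.

**Theorem 3.2.** *Almost surely, the following hold along every subsequence of sample sizes.*

1. *If $\hat{\mathcal B}(x^n)=O(h)$ and the proportion of each label is bounded away from zero, then a subsequence of $x^n$ converges to a clustering of finite perimeter.*
2. *If $x^n$ converges to a clustering $A$, then $\liminf\hat{\mathcal B}(x^n)/h\ge\gamma\bar{\mathcal F}(A)$.*
3. *For every clustering $A$ of finite perimeter, there are labelings $x^n\to A$ with $\hat{\mathcal B}(x^n)/h\to\gamma\bar{\mathcal F}(A)$.*

In other words, $\gamma\bar{\mathcal F}$ is the $\Gamma$-limit of $\hat{\mathcal B}/h$. Comparing the two theorems answers (B).

**Corollary 3.1.** *The limit of $\hat{\mathcal B}/h$ for a regular clustering can be lowered by changing $o(n)$ labels if and only if some pair with $\Pi_{jl}>0$ satisfies*
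$$
\sqrt{p_j}+\sqrt{p_l}<\sqrt{p_*}.
\tag{2}
$$

The improvement comes from giving the label of the largest cluster to a thin layer between clusters $j$ and $l$, however far away the largest cluster may be. Part 2 of Theorem 3.2 shows that no other change of $o(n)$ labels does better. This includes finely mixing several labels, and labeling the training and evaluation points differently.

### 3.2 Illustrative Example

Let $Y$ be uniform on $(0,1)$, cut at $0.8$ and $0.9$. Then
$$
\mathcal F=\frac1{\sqrt{0.08}}+10\approx13.5,\qquad
\bar{\mathcal F}=\frac3{\sqrt{0.08}}\approx10.6 .
$$
Assigning a sliver at $0.9$ to the first cluster adds a boundary point, yet lowers the limit by about 22%.

## 4 Applications to Cluster Validation

### 4.1 The Best Labeling

A *best labeling* minimizes $\hat{\mathcal B}$. Call the best labelings *consistent* if $\bar{\mathcal F}$ attains its minimum, $\min_x\hat{\mathcal B}(x)/h\to\gamma\min\bar{\mathcal F}$, and every subsequence of best labelings has a further subsequence converging to a minimizer of $\bar{\mathcal F}$.

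**Theorem 4.1.** *For every $J\ge2$, the following hold almost surely.*

1. *If $d=1$, the best labelings are consistent.*
2. *If $d\ge3$, then $\min_x\hat{\mathcal B}(x)\asymp h^{d/2}$, and a best labeling gives the same label to all but $O(nh^d)$ observations.*
3. *If $d=2$, then $\min_x\hat{\mathcal B}(x)\asymp h$. There is $c_J>0$, not depending on $f$, such that the best labelings are consistent whenever $\inf\bar{\mathcal F}<c_J\sqrt{f_{\min}}$. If instead $f\equiv1$ and $J=2$, they give the same label to all but $o(n)$ observations.*
4. *Let $d\ge2$ and $0<\eta<1/J$. Consistency holds if labelings and clusterings are restricted to have all proportions at least $\eta$.*

The role of dimension can be seen from a ball of small radius $r$, whose cost in $\mathcal F$ has order $r^{d-1}/r^{d/2}$. For $d\ge3$, the collapse occurs for every density, however pronounced its modes.

For $d=J=2$, a deep valley prevents collapse. If a segment of length one bisects the probability and $f=f_{\min}$ along it, then $\inf\bar{\mathcal F}\le2f_{\min}$. This is below $c_2\sqrt{f_{\min}}$ when $f_{\min}$ is small.

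### 4.2 Many Clusters

Even for $d=1$, the preferred clusterings can be far from the intended ones. For measurable $\theta:(0,1)\to[0,1]$, let
$$
\Psi(\theta)=\int\theta f\ \int\frac{1-\theta}{f},\qquad \Psi^*=\max_\theta\Psi(\theta).
$$

**Theorem 4.2.** *Let $d=1$. Let $A^J$ minimize $\bar{\mathcal F}$ among clusterings with $J$ clusters, and let $A^J_*$ be a most probable cluster of $A^J$. As $J\to\infty$,*
$$
\bar{\mathcal F}(A^J)\sim\frac{2J^{3/2}}{\sqrt{\Psi^*}},\qquad
\liminf\int_{A^J_*}f\ge\frac12 .
$$
*Every subsequence has a further subsequence along which, for some $\lambda>0$, the Lebesgue measures of $\{f>\lambda\}\setminus A^J_*$ and $\{f<\lambda\}\cap A^J_*$ tend to zero.*

Thus the regions of high density are merged into one cluster, whatever valleys separate them. The other $J-1$ labels are spent where the density is low. By comparison, any $J$ equally probable clusters cost at least $f_{\min}J(J-1)$. A related preference of kernel $k$-means for isolating a mode is described by Marin et al. (2017).

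## 5 Final Remarks

Applied to a hard clustering, $\hat{\mathcal V}_H$ acts as a boundary criterion. A lower bound $\eta$ on the cluster proportions prevents collapse. If $\eta\ge1/(J+3)$, then $p_*\le4\eta$, so (2) cannot occur either. For $J\ge3$, no smaller $\eta$ excludes (2).

The results also hold for the $M$-fold estimator with $M$ fixed, provided each label occurs in each fold. That estimator is an average of $M$ statistics of the form (1). The lower bounds apply to each term, and the labelings used for the upper bounds can be shared by all terms.

The Gaussian kernel is used in an essential way to identify the sharp lower bound. Other kernels, class-specific bandwidths, and an exact criterion for collapse when $d=2$ are left open.

## A Appendix

### A.1 Preliminaries

We use the following standard facts from Ambrosio et al. (2000, Chapters 2–4).

- Bounded sets in $BV$ of a cube are precompact in $L^1$.
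- Total variation with a continuous positive weight is lower semicontinuous in $L^1$. For bounded weights, it converges if the unweighted total variation also converges.
- In a rectangular box $R$ with bounded side ratios, a set $D$ has relative perimeter at least $c\min(|D|,|R\setminus D|)^{1-1/d}$ when both volumes are positive.
- For a partition of finite perimeter, the $\Sigma_{jl}$, $j<l$, are disjoint. Up to a null set, the reduced boundary of $A_S=\bigcup_{j\in S}A_j$ in $\Omega$ is the union of the $\Sigma_{jl}$ with $j\in S$ and $l\notin S$.

Let $P$ be the law of $Y$, and let $P_T,P_E$ be the empirical distributions of the two subsamples. Following Müller and Penrose (2020), we count points in cubes slightly smaller than the bandwidth. Choose $\epsilon_n\to0$ with $nh^d\epsilon_n^{d+2}/\log n\to\infty$. Tile $\Omega$ by congruent dyadic *cells* with side in $(\epsilon_nh/2,\epsilon_nh]$.

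There are $O(n)$ cells. By the Chernoff bound and the Borel–Cantelli lemma, almost surely for large $n$,
$$
|P'(Z)/P(Z)-1|\le\epsilon_n\quad\text{for all cells }Z\text{ and }P'\in\{P_T,P_E\}.
\tag{3}
$$
Everything below is deterministic on this event. In the lemmas, "large $n$" does not depend on the labeling.

Let $g$ be continuous with $|g(\xi)|\le Ce^{-|\xi|}$. Riemann sums over cells, (3), and uniform continuity of $f$ give
$$
\sup_{y\in\Omega}\Big|h^{-d}\int g\Big(\frac{z-y}h\Big)P'(dz)-f(y)\int_{(\Omega-y)/h}g\Big|\to0 .
\tag{4}
$$

Put $\hat f=\sum_ja_j\hat f_j$, which does not depend on the labels. Let $u_j=a_j\hat f_j/\hat f$ and $u_S=\sum_{j\in S}u_j$. By (4), for large $n$,
$$
2^{-d-1}f\le\hat f\le2f\ \text{ on }\Omega,\qquad \int u_k\,dP_E\le C_1a_k,\quad C_1=2^{d+2}.
\tag{5}
$$
The second bound follows from the first and from $\sup_z\int K_h(y-z)f(y)^{-1}P_E(dy)\le2$.

In this notation, (1) becomes
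$$
\hat{\mathcal B}=\frac1{2|E|}\sum_{i\in E}\sum_{l\ne x_i}w_{x_il}\sqrt{\frac{u_l(Y_i)}{u_{x_i}(Y_i)}},\qquad w_{jl}=\frac1{b_j}\sqrt{\frac{a_j}{a_l}} .
\tag{6}
$$
Define
$$
W(t)=\sqrt{\frac{\min(t,1-t)}{\max(t,1-t)}},\qquad I(t)=\Phi'(\Phi^{-1}(t)).
$$
Then $\int_0^1W/I=\int_{\mathbb R}W(\Phi(t))\,dt=2\gamma$. For $j\in S$, subadditivity of the square root gives
$$
\sum_{l\notin S}\sqrt{\frac{u_l}{u_j}}\ge\sqrt{\frac{1-u_S}{u_S}}\ge W(u_S)=W(u_{S^c}).
\tag{7}
$$

### A.2 Four Lemmas

The first lemma is an empirical version of the reverse isoperimetric bound for Gaussian smoothing (Bakry and Ledoux, 1996).

**Lemma A.1.** *Fix $\delta>0$ and a compact subset of $\Omega$. For large $n$, every labeling and every $S$ satisfy $h|\nabla u_S|\le I(u_S)+\delta$ on that subset.*

*Proof.* Given $y$, draw $i\in T$ with probability proportional to $K_h(y-Y_i)$. Put $\xi=(Y_i-y)/h$ and $\chi=1(x_i\in S)$. Then
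$$
u_S(y)=\mathbb E\chi,\qquad h\nabla u_S(y)=\mathbb E[(\chi-\mathbb E\chi)\xi].
$$
The law of $\xi$ does not involve the labels. By (4), along any sequence of points $y$ in the compact set, this law converges to $N(0,\mathrm{Id})$ together with its first absolute moment. Hence, for large $n$ and all such $y$, there is a coupling with a standard normal vector $\zeta$ for which $\mathbb E|\xi-\zeta|\le\delta$.

For a unit vector $e$, it follows that $h\,e\cdot\nabla u_S\le\mathbb E[\chi\,e\cdot\zeta]+\delta$. Among events of probability $u_S$, the last expectation is largest for the upper tail of $e\cdot\zeta$, where it equals $I(u_S)$. ∎

The next proof uses the chain-rule device of Modica (1987), with Lemma A.1 in place of a gradient penalty. For open $U\subset\Omega$, write
$$
L_n(S,U)=\frac1h\int_UW(u_S)\,dP_E .
$$

**Lemma A.2.** *If $L_n(S,\Omega)$ is bounded, then a subsequence of $u_S$ converges in $L^1(\Omega)$ to the indicator of a set $D$ of finite perimeter. Along that subsequence, for every open $U$,*
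$$
\liminf L_n(S,U)\ge2\gamma\int_{U\cap\partial^*D}f\,d\mathcal H^{d-1}.
$$

*Proof.* Fix $\delta\in(0,1)$ and an open set $U'$ with compact closure in $U$. Put
$$
W_\delta=(W-\delta)_+,\qquad G_\delta(t)=\int_0^t\frac{W_\delta}{I+\delta}.
$$
By Lemma A.1, $u_S$ varies by $O(\epsilon_n)$ on each cell meeting $U'$. Since $W$ is uniformly continuous, for large $n$ we have $W(u_S(z))\ge W_\delta(u_S(y))$ whenever $y,z$ lie in one such cell. Then (3) and Lemma A.1 give
$$
L_n(S,U)\ge\frac{1-\epsilon_n}h\int_{U'}W_\delta(u_S)f
\ge(1-\epsilon_n)\int_{U'}|\nabla G_\delta(u_S)|f .
\tag{8}
$$

Take $U=\Omega$. As $\delta$ and $U'$ are arbitrary, the first inequality shows that $\int_\Omega W(u_S)\to0$. With $D_n=\{u_S>1/2\}$, both $u_S-1_{D_n}$ and $G_\delta(u_S)-G_\delta(1)1_{D_n}$ therefore tend to zero in $L^1$. The second inequality and $BV$ compactness make $1_{D_n}$ precompact in $L^1$ of every interior cube, and hence in $L^1(\Omega)$.

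Let $1_D$ be a subsequential limit. For general $U$, lower semicontinuity in (8) bounds $\liminf L_n(S,U)$ below by $G_\delta(1)$ times the weighted perimeter of $D$ in $U'$. Let $U'\uparrow U$ and $\delta\downarrow0$, noting that $G_\delta(1)\uparrow2\gamma$. ∎

Call label $k$ *inflated* if $b_k>4C_1a_k$.

**Lemma A.3.** *For large $n$, every inflated label satisfies $b_k\le64C_1\hat{\mathcal B}^2$.*

*Proof.* By (5) and Markov's inequality, at least half of the evaluation points labeled $k$ have $u_k\le2C_1a_k/b_k<1/2$. At each of them, the inner sum in (6) is at least
$$
\frac{\sqrt{a_k}}{b_k}\sqrt{\frac{1-u_k}{u_k}}\ge\frac1{2\sqrt{C_1b_k}}.
$$
Thus $\hat{\mathcal B}\ge\sqrt{b_k}/(8\sqrt{C_1})$. ∎

**Lemma A.4.** *Fix a tiling of $\Omega$ by congruent dyadic blocks, on each of which $\sup f\le\rho\inf f$, and put $m=f_{\min}h^d$. There is $c=c(d,J,\rho)>0$ such that the following holds for large $n$. If label $j$ occupies at most half of the training points in every block, then*
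$$
\hat{\mathcal B}\ge c\sqrt m\,\max(1,a_j/m)^{1/2-1/d}.
$$

*Proof.* Constants in this proof depend only on $d,J,\rho$. Let $\kappa(t)=\sqrt t$ for $t\le1$ and $\kappa(t)=t^{1-1/d}$ for $t\ge1$. This function is nondecreasing and $\kappa(t)/t$ is nonincreasing. Hence $\kappa$ is subadditive, and $\kappa(st)\le s\kappa(t)$ for $s\ge1$.

Tile $\Omega$ by dyadic boxes $Q$ with side in $(h/2,h]$. Let $v_Q$ be the fraction of training points in $Q$ labeled $j$. Put $\omega_Q=1$ if $v_Q>1/2$ and $Q$ shares a face with a box $Q'$ in the same block having $v_{Q'}\le1/2$. Otherwise put $\omega_Q=\sqrt{\min(v_Q,1-v_Q)}$.

If $Q'$ is $Q$ or one of its neighbors in the block, then (3) and (5) give $u_j\ge cv_{Q'}$ and $1-u_j\ge c(1-v_{Q'})$ on $Q$. Therefore
$$
W(u_j)\ge c\,\omega_Q\quad\text{on }Q.
\tag{9}
$$

Consider a block $R$ with $N$ boxes, of which $N^+$ have $v_Q>1/2$. Put
$$
s_R=\sum_{Q\subset R}v_Q,\qquad t=\sum_{Q\subset R}\min(v_Q,1-v_Q),\qquad N^0=\min(N^+,N-N^+).
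$$
The boxes in $R$ have comparable training counts, so the hypothesis gives $s_R\le C(N-s_R)$. Since $|s_R-N^+|\le t$, it follows that $s_R\le C(N^0+t)$.

The relative isoperimetric inequality, applied to the union of the $N^+$ boxes, gives $\sum_{Q\subset R}\omega_Q\ge c\kappa(N^0)$. Also $\sum_{Q\subset R}\omega_Q\ge\max(t,\sqrt t)\ge\kappa(t)$. Hence $\sum_{Q\subset R}\omega_Q\ge c\kappa(s_R)$.

Let $f_R=\inf_Rf$ and $r=a_j/m$. Since $r\le C\sum_Rf_Rs_R/f_{\min}$,
$$
\Lambda:=\sum_QP_E(Q)\omega_Q\ge cm\sum_R\frac{f_R}{f_{\min}}\kappa(s_R)\ge cm\,\kappa(r).
$$
Moreover, $\omega:=\max_Q\omega_Q\le\min(1,C\Lambda/m)$.

Let $\beta$ be the fraction of evaluation points with inflated labels. If $k$ is not inflated, then $w_{kl}\ge c(a_ka_l)^{-1/2}$. At an evaluation point with such a label, (7), applied to $\{j\}$ or its complement, bounds the inner sum in (6) below by $ca_j^{-1/2}W(u_j)$. By (9),
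$$
\hat{\mathcal B}\ge ca_j^{-1/2}(\Lambda-\beta\omega).
$$
If $\beta\omega\le\Lambda/2$, this gives $\hat{\mathcal B}\ge c\sqrt m\,\kappa(r)/\sqrt r$, which is the claim. Otherwise
$$
\beta\ge c\max(\Lambda,m)\ge cm\max(1,r)^{1-1/d},
$$
and Lemma A.3 gives the stronger bound $\hat{\mathcal B}\ge c\sqrt m\max(1,r)^{1/2-1/(2d)}$. ∎

### A.3 Proof of Theorem 3.1

By regularity, no point of $\partial A_j$ is a Lebesgue density point of $\partial A_j$. The boundaries are therefore null. By (3), $x^A\to A$, $a_j,b_j\to p_j$, and $w_{jl}\to\sigma_{jl}$. For $y\in A_j$, put
$$
e_n(y)=\sum_{l\ne j}w_{jl}\sqrt{u_l(y)/u_j(y)},\qquad \Delta(y)=\operatorname{dist}(y,\Omega\setminus A_j)/h,
$$
so that $2\hat{\mathcal B}=\int e_n\,dP_E$.

*Domination.* Regularity at radius $h$, together with (3) and (5), gives $u_j\ge c$ on $A_j$. For $l\ne j$, the Gaussian tail and (4) give $u_l\le Ce^{-\Delta^2/4}$ there. Hence $e_n\le Ce^{-\Delta^2/8}$.

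Let $\mu$ be surface measure on $\bigcup_{j<l}\Sigma_{jl}$. Put $\psi(\xi)=e^{-|\xi|}$ and
$$
\tau_h(y)=h^{1-d}\int\psi\Big(\frac{y-z}h\Big)\mu(dz).
$$
For $y\in A_j$, the box $\{z\in\Omega:|z-y|_\infty<(\Delta+2)h\}$ has side ratios at most two. It contains a ball of radius $ch$ inside $A_j$ and another outside $A_j$. By the relative isoperimetric inequality, its $\mu$-measure is at least $ch^{d-1}$. Thus $\tau_h\ge ce^{-\sqrt d\,\Delta}$, and $e_n/\tau_h\le C$.

By Fubini's theorem,
$$
\frac{2\hat{\mathcal B}}h=\int\Big[h^{-d}\int\psi\Big(\frac{y-z}h\Big)\frac{e_n(y)}{\tau_h(y)}P_E(dy)\Big]\mu(dz),
\tag{10}
$$
and the bracket is uniformly bounded by (4).

*Pointwise limit.* By De Giorgi's structure theorem, $\mu$-almost every $z\in\Sigma_{jl}$ has a unit normal $\nu$ with the following properties.

- The sets $(A_j-z)/h$ and $(A_l-z)/h$ converge locally in measure to $\{\nu\cdot\xi>0\}$ and $\{\nu\cdot\xi<0\}$.
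- The measures $h^{1-d}\mu(z+h\,\cdot)$ converge vaguely to surface measure on $\nu^\perp$.
- The $\mu$-measure of the ball of radius $r$ about $z$ is at most $C_zr^{d-1}$.

Every compact subset of either half-space eventually lies in the corresponding rescaled cluster. Otherwise regularity would put a ball of fixed radius from another cluster in a bounded part of that half-space, contradicting convergence in measure.

Consequently (4) gives $u_j(z+h\xi)\to\Phi(\nu\cdot\xi)$ and $u_l(z+h\xi)\to\Phi(-\nu\cdot\xi)$, while the other $u_k$ tend to zero. The convergence is locally uniform by Lemma A.1. Hence, locally uniformly off $\nu^\perp$,
$$
e_n(z+h\xi)\to\sigma_{jl}W(\Phi(\nu\cdot\xi)).
$$
The two properties of $\mu$ give $\tau_h(z+h\xi)\to\tau(\nu\cdot\xi)$, where $\tau(t)$ is the integral of $\psi$ over $\{\nu\cdot\xi=t\}$. This convergence is also locally uniform, since $\log\tau_h(z+h\xi)$ is 1-Lipschitz in $\xi$.

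By (4) and the bound $e_n/\tau_h\le C$, the bracket in (10) tends to
$$
f(z)\sigma_{jl}\int\psi(\xi)\frac{W(\Phi(\nu\cdot\xi))}{\tau(\nu\cdot\xi)}\,d\xi=2\gamma\sigma_{jl}f(z).
$$
Dominated convergence completes the proof. ∎

### A.4 Proof of Theorem 3.2

*Part 1.* The overall proportion of label $j$ is a convex combination of $a_j$ and $b_j$. Lemma A.3 therefore gives $a_j\ge c$ for large $n$, and so $w_{jl}\ge c$. By (6) and (7), every $L_n(S,\Omega)$ is bounded. Lemma A.2 yields a subsequence along which $u_j\to1_{A_j}$ for all $j$. Since $\sum_ju_j=1$, the sets $A_j$ form a partition of finite perimeter.

The training measure of label $j$, convolved with $K_h$, has density $u_j\hat f$. This tends to $1_{A_j}f$ in $L^1(\Omega)$, so the training measure has the same weak limit.

For the evaluation points, (6) and (7) give
$$
\frac1{|E|}\sum_{i\in E}|1(x_i=j)-u_j(Y_i)|\le\frac1{|E|}\sum_{i\in E}\{1-u_{x_i}(Y_i)\}\le C\hat{\mathcal B}\to0 .
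$$
Also $u_jP_E\to1_{A_j}f\,dy$ weakly, by (3) and the small oscillation of $u_j$ on interior cells. Hence $x^n\to A$, $a_j,b_j\to p_j>0$, and $w_{jl}\to\sigma_{jl}$.

*Part 2.* We may assume that the lower limit is finite, pass to a subsequence attaining it, and apply Part 1.

Put $\bar\sigma_{jj}=0$. Then $\bar\sigma$ is the shortest-path metric for the edge lengths $\sigma$. Indeed, the first and last edges of any indirect path from $j$ to $l$ have total length at least $(p_j^{-1/2}+p_l^{-1/2})p_*^{-1/2}$. When this is less than $\sigma_{jl}$, it is attained by the path through a largest cluster.

We localize using distances from each label, as in Baldo (1990). Let $S_{k,t}=\{j:\bar\sigma_{kj}\le t\}$. By the triangle inequality,
$$
\sigma_{jl}\ge|\bar\sigma_{kj}-\bar\sigma_{kl}|=\int_0^\infty1(S_{k,t}\text{ contains exactly one of }j,l)\,dt .
$$
With (7), this gives, for all $j$ and $k$,
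$$
\sum_{l\ne j}\sigma_{jl}\sqrt{u_l/u_j}\ge\int_0^\infty W(u_{S_{k,t}})\,dt .
$$
Let $U_1,\ldots,U_J$ be disjoint open subsets of $\Omega$, and use this inequality with index $k$ on $U_k$. By (6), Lemma A.2 and Fatou's lemma,
$$
\liminf\frac{\hat{\mathcal B}}h
\ge\gamma\sum_k\sum_{j<l}|\bar\sigma_{kj}-\bar\sigma_{kl}|\int_{\Sigma_{jl}\cap U_k}f\,d\mathcal H^{d-1}
\ge\gamma\sum_{j<l}\bar\sigma_{jl}\int_{\Sigma_{jl}\cap U_j}f\,d\mathcal H^{d-1}.
$$
The sets $\bigcup_{l>j}\Sigma_{jl}$ are disjoint. Choose compact subsets of nearly full surface measure, and let the $U_j$ be disjoint neighborhoods of them. The right side then approaches $\gamma\bar{\mathcal F}(A)$.

*Part 3.* By Theorem 3.1 and a diagonal argument, it suffices to find regular clusterings $A^k\to A$ in $L^1$ with $\mathcal F(A^k)\to\bar{\mathcal F}(A)$.

We use the density theorem of Braides et al. (2017). It states that a finite partition of finite perimeter in a bounded Lipschitz domain is an $L^1$ limit of polyhedral partitions, with the area of each interface converging. For $d=1$ the partition is already polyhedral.

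The perimeter of every $A_S$ then converges, and so does its $f$-weighted perimeter $\operatorname{Per}(A_S)$. Since
$$
2\Pi_{jl}=\operatorname{Per}(A_j)+\operatorname{Per}(A_l)-\operatorname{Per}(A_j\cup A_l),
$$
$\bar{\mathcal F}$ converges too. We may therefore assume that finitely many hyperplanes cut $\Omega$ into convex polytopes, each with a single label.

Let $*$ denote the label of a largest cluster. Consider each facet separating labels $j,l$ that satisfy (2). Inside one adjacent polytope, give label $*$ to a pyramid with that facet as its base. Place its apex on the segment from the centroid of the facet to the centroid of the polytope, so that the pyramids have disjoint interiors.

The resulting clustering is polyhedral, and hence regular. As the apexes approach the facets, the pyramid volumes tend to zero and each weighted lateral area tends to that of the base. The weight of each treated facet thus becomes $\sigma_{j*}+\sigma_{*l}=\bar\sigma_{jl}$, and $\mathcal F$ tends to $\bar{\mathcal F}(A)$. ∎

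### A.5 Proof of Theorem 4.1

By Part 3 of Theorem 3.2,
$$
\limsup\min_x\hat{\mathcal B}(x)/h\le\gamma\inf\bar{\mathcal F}<\infty .
\tag{11}
$$
Suppose the label proportions of the best labelings stay bounded away from zero along a subsequence. Parts 1 and 2 of Theorem 3.2 and (11) then give a further subsequence converging to a minimizer of $\bar{\mathcal F}$, with convergence of the minimum values. Consistency therefore follows from a lower bound on the proportions.

*Part 1.* Apply Lemma A.4 with the single block $\Omega$. If $a_j\le1/2$, then
$$
Ch\ge\hat{\mathcal B}\ge\frac{cm}{\sqrt{\max(m,a_j)}}.
$$
Since $m\asymp h\to0$, this forces $a_j\ge c$.

*Part 2.* First let $d\ge2$. Some label has $a_j\le1/2$, so Lemma A.4 gives $\hat{\mathcal B}\ge ch^{d/2}$.

For the reverse bound, take dyadic boxes $Q_1,\ldots,Q_{J-1}$ with side in $(h/2,h]$ at distinct fixed locations. Give label $j$ to $Q_j$ and label $J$ to the rest. Then $u_J\ge c$ everywhere. For $j<J$, we have $a_j,b_j\asymp h^d$, $u_j\ge c$ on $Q_j$, and
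$$
u_j(y)\le C\exp\{-\operatorname{dist}(y,Q_j)^2/(2h^2)\}.
$$
Since $w_{jJ},w_{Jj}\asymp h^{-d/2}$, the terms of (6) involving label $J$ sum to $O(h^{d/2})$. The other terms are $O(e^{-c/h^2})$. Thus $\min\hat{\mathcal B}\asymp h^{d/2}$.

If $d\ge3$, Lemma A.4 now shows that, in a best labeling, every label with $a_j\le1/2$ has $a_j=O(h^d)$. Lemma A.3 gives $b_j=O(h^d)$ for the same labels. At most one label has $a_j>1/2$, which proves the claim.

*Part 3.* The order of the minimum was just established. Choose blocks for which $\rho=2$. If a label proportion tends to zero along a subsequence, that label eventually occupies at most half of the training points in every block. Lemma A.4 then gives $\hat{\mathcal B}/h\ge c\sqrt{f_{\min}}$, with $c$ independent of $f$. If $\inf\bar{\mathcal F}<(c/\gamma)\sqrt{f_{\min}}$, this contradicts (11), and consistency follows.

Now let $f\equiv1$ and $J=2$. A subset of the unit square with area $p\le1/2$ has relative perimeter at least $\min(\sqrt{\pi p},1)$ (Brezis and Bruckstein, 2021). Hence every clustering satisfies
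$$
\bar{\mathcal F}\ge\min\big\{\sqrt{\pi/(1-p)},\,2\big\}>\sqrt\pi .
$$
Shrinking quarter discs at a corner show that the infimum is $\sqrt\pi$. There is no minimizer, so the smaller proportion cannot stay away from zero along any subsequence.

*Part 4.* The proportions are bounded below by the constraint, and limits inherit it. It remains to prove the constrained form of (11).

Let $A$ have finite perimeter and all $p_j\ge\eta$, so that $p_*>\eta$. Within distance $O(r)$ of a density point of a largest cluster, place $J-1$ disjoint balls of radius $r$, and give one to each other label. Each of those labels gains probability of order $r^d$ and loses $o(r^d)$. For small $r$, all probabilities therefore exceed $\eta$, while each $\Pi_{jl}$ increases by at most $O(r^{d-1})$.

The labelings given by Part 3 of Theorem 3.2 for the modified clustering eventually satisfy the constraint. Letting $r\to0$ completes the proof. ∎

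### A.6 Proof of Theorem 4.2

The functional $\Psi$ is weak-* continuous on a weak-* compact set, so $\Psi^*>0$ is attained. Indicators of finite unions of intervals are dense in that set.

*Upper bound.* Let $D$ be a finite union of intervals with $p=\int_{D^c}f>0$ and $r=\int_D1/f>0$. Use $D^c$ as one cluster. Divide $D$ into $J-1$ intervals $A_j$ with $r_j=\int_{A_j}1/f\sim r/J$, uniformly in $j$.

Uniform continuity of $f$ gives $\operatorname{Per}(A_j)/\sqrt{p_j}\le(2+o(1))r_j^{-1/2}$. For large $J$, the cluster $D^c$ is the largest, so
$$
\bar{\mathcal F}\le\frac1{\sqrt p}\sum_{j=1}^{J-1}\frac{\operatorname{Per}(A_j)}{\sqrt{p_j}}\le(2+o(1))\frac{J^{3/2}}{\sqrt{pr}} .
$$
Optimizing over $D$ gives $\limsup J^{-3/2}\bar{\mathcal F}(A^J)\le2/\sqrt{\Psi^*}$.

*Lower bound.* For $j\ne l$, we always have $\bar\sigma_{jl}\ge(p_jp_*)^{-1/2}$. Each cluster has a boundary point in $(0,1)$, so Jensen's inequality gives
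$$
\bar{\mathcal F}\ge\frac{f_{\min}}{2\sqrt{p_*}}\sum_jp_j^{-1/2}\ge\frac{f_{\min}J^{3/2}}{2\sqrt{p_*}}.
$$
By the upper bound, $p_*$ stays away from zero for $A^J$.

Put $q_j=p_j^{-1/2}1(p_j\le p_*/4)$. Then $\bar\sigma_{jl}\ge(q_j+q_l)/\sqrt{p_*}$. This is an equality if both $q_j$ and $q_l$ are positive, and otherwise follows from $\bar\sigma_{jl}\ge(p_jp_*)^{-1/2}$ and symmetry.

Let $\mathcal J$ index the clusters of $A^J$ that have $p_j\le J^{-1/2}$ and do not touch $0$ or $1$. There are at least $J-\sqrt J-2$ of them, and for large $J$ all have $q_j>0$. Each is a finite union of intervals of length at most $J^{-1/2}/f_{\min}$.

With $M_j=\sup_{A_j}f$ and $r_j=\int_{A_j}1/f$, it follows that $\operatorname{Per}(A_j)\ge(2-o(1))M_j$ and $p_j\le M_j^2r_j$. By Jensen's inequality,
$$
\bar{\mathcal F}(A^J)\ge\frac{2-o(1)}{\sqrt{p_*}}\sum_{j\in\mathcal J}r_j^{-1/2}\ge\frac{(2-o(1))J^{3/2}}{\sqrt{\Psi(1_{A^J_*})}} .
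$$
This proves the asymptotic formula and shows that $\Psi(1_{A^J_*})\to\Psi^*$.

*The largest cluster.* Any weak-* limit $\theta$ of $1_{A^J_*}$ maximizes $\Psi$. Put $p=\int\theta f$ and $r=\int(1-\theta)/f$, both of which are positive. Differentiating along the segment toward any other $\theta'$ gives
$$
\int(\theta'-\theta)(rf-p/f)\le0 .
$$
Thus, with $\lambda=\sqrt{p/r}$, we have $\theta=1$ almost everywhere on $\{f>\lambda\}$ and $\theta=0$ almost everywhere on $\{f<\lambda\}$. This is the assertion about level sets. Finally,
$$
1-p=\int(1-\theta)f\le\lambda^2r=p,
$$
so $p\ge1/2$. ∎

## References

Ambrosio, L. and Braides, A. (1990). Functionals defined on partitions in sets of finite perimeter II: semicontinuity, relaxation and homogenization. *J. Math. Pures Appl.* 69.

Ambrosio, L., Fusco, N., and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

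Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.

Baldo, S. (1990). Minimal interface criterion for phase transitions in mixtures of Cahn–Hilliard fluids. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7.

Braides, A., Conti, S., and Garroni, A. (2017). Density of polyhedral partitions. *Calc. Var. Partial Differential Equations* 56.

Brezis, H. and Bruckstein, A. (2021). A sharp relative isoperimetric inequality for the square. *C. R. Math.* 359.

Dipierro, S., Valdinoci, E., and Vaughan, M. (2025). Weighted nonlocal area functionals without the triangle inequality. arXiv:2506.19048.

Esedoḡlu, S. and Otto, F. (2015). Threshold dynamics for networks with arbitrary surface tensions. *Comm. Pure Appl. Math.* 68.

Gabard, T. and Millot, V. (2025). Gamma-convergence of nonlocal energies for partitions. arXiv:2506.20215.

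García Trillos, N., Slepčev, D., von Brecht, J., Laurent, T., and Bresson, X. (2016). Consistency of Cheeger and ratio graph cuts. *J. Mach. Learn. Res.* 17.

Marin, D., Tang, M., Ben Ayed, I., and Boykov, Y. (2017). Kernel clustering: density biases and solutions. arXiv:1705.05950.

Modica, L. (1987). The gradient theory of phase transitions and the minimal interface criterion. *Arch. Rational Mech. Anal.* 98.

Müller, T. and Penrose, M. D. (2020). Optimal Cheeger cuts and bisections of random geometric graphs. *Ann. Appl. Probab.* 30.

Narayanan, H., Belkin, M., and Niyogi, P. (2006). On the relation between low density separation, spectral clustering and graph cuts. *Advances in Neural Information Processing Systems* 19.

Ohl, L., Mattei, P.-A., Bouveyron, C., Harchaoui, W., Leclercq, M., Droit, A., and Precioso, F. (2022). Generalised mutual information for discriminative clustering. arXiv:2210.06300.

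Ver Steeg, G., Galstyan, A., Sha, F., and DeDeo, S. (2014). Demystifying information-theoretic clustering. *International Conference on Machine Learning*. arXiv:1310.4210.

Yang, L. and Jones, G. L. (2026). A new measure of dependence between continuous and multinomial random variables. arXiv:2607.27381.
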